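# Near-Exact Privacy Accounting for Toeplitz Matrix Mechanisms in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study privacy accounting for matrix mechanisms under random allocation (balls-in-bins). With correlated noise, published accountants either rely on sampling or give deterministic bounds that cannot be made arbitrarily tight. We give a deterministic accountant for every Toeplitz strategy matrix with non-negative, non-increasing coefficients. For $N$ iterations, it computes the privacy profile $\delta(\varepsilon)$ to additive error $\eta$ in time polynomial in $N$, $e^\varepsilon$ and $1/\eta$. The degree of the polynomial does not depend on the bandwidth, the number of epochs or the noise multiplier. For buffered linear Toeplitz matrices, which include the dense square root, the dependence on $1/\eta$ is subpolynomial. The proof shows that, although the revealed noise affects the remaining iterations through many coordinates, polynomially many explicit statistics capture its effect on the privacy profile.

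## 1 Introduction

Differentially private training adds Gaussian noise to clipped gradients [1]. Two techniques reduce the resulting loss of utility: correlating the noise across iterations, and assigning records to batches at random. To use both, one must compute the privacy parameters of their combination.

Choquette-Choo et al. [5] reduced this task to a divergence between a Gaussian and a mixture of $b$ Gaussians, where $b$ is the number of batches per epoch. They estimate the divergence by Monte Carlo, as does recent work on batch selection [16]. A sampled estimate can be wrong, so either the guarantee is probabilistic or the mechanism must be allowed to abstain. For independent noise, Feldman and Shenfeld [8, 9] compute the privacy loss distribution deterministically to any accuracy. Their method needs the likelihood ratio to be a sum of independent terms.

The closest work is that of Schuchardt and Kalinin [18], who give two deterministic accountants for correlated noise. One evaluates the Rényi divergence of integer order $\alpha$ in time $O(bp\alpha^{2p})$ for bandwidth $p$. The other uses conditional composition. Neither converges to the true privacy profile, and the authors leave near-exact accounting for correlated noise open. Their hardness result concerns exact evaluation of the Rényi sum for unrestricted matrices, so it does not rule out such an accountant.

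We solve this problem for monotone Toeplitz matrices. Our algorithm carries a small weighted set of partial noise vectors and repeatedly thins it, following the recombination method of Litterer and Lyons [14]. Related compression methods approximate total variation between mixtures of product distributions, but they are randomized [3] or exponential in the number of components [10]. We also use pessimistic estimators [17], contour shifts for lognormal transforms [11], and sparse Taylor expansions of holomorphic functions [6]. The new step is to prove that thinning needs to preserve only polynomially many statistics, at every bandwidth.

**Contribution**

- We compute the privacy profile deterministically to additive error $\eta$ in $(2Ne^\varepsilon/\eta)^{O(1)}$ operations (Theorem 5.1). This gives near-optimal noise calibration in polynomial time (Corollary 5.2).
- For buffered linear Toeplitz matrices we reduce the dependence on accuracy to $\eta^{-o(1)}$, uniformly in the number of buffers (Theorem 5.3).

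## 2 Background

### 2.1 Privacy profiles

The hockey-stick divergence is $H_\gamma(P\|Q)=\int(\mathrm dP-\gamma\,\mathrm dQ)_+$. A mechanism is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ for its output distributions on every ordered pair of neighboring datasets.

We count arithmetic operations, comparisons and evaluations of elementary functions on real numbers. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\|\cdot\|$ is the Euclidean norm.

### 2.2 Matrix mechanisms under random allocation

Training runs for $k$ epochs of $b$ batches, so $N=kb$. Each record picks $j\in[b]$ uniformly and participates in iterations $j,j+b,\dots,j+(k-1)b$. Gradients are clipped to norm one. The added noise is $\sigma\mathbf C^{-1}$ times a standard Gaussian, for a lower-triangular strategy matrix $\mathbf C$.

**Lemma 2.1** (Lemma 3.2 of [5], as stated in [18]). *Let $\mathbf C$ be non-negative, let $\mathbf m_j=\sum_{i=0}^{k-1}\mathbf C_{:,j+ib}$, and let*
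$$P=\frac1b\sum_{j=1}^b\mathcal N(\mathbf m_j,\sigma^2\mathbf I),\qquad Q=\mathcal N(0,\sigma^2\mathbf I).$$
*The mechanism's hockey-stick divergences are at most those of $(P,Q)$ in the "remove" direction and those of $(Q,P)$ in the "add" direction.*

Equality holds when one record has a constant unit gradient and all other gradients vanish. The worst-case privacy profile is therefore
$$\delta(\varepsilon)=\max\{H_{e^\varepsilon}(P\|Q),\,H_{e^\varepsilon}(Q\|P)\}.$$

**Definition 2.2.** A lower-triangular Toeplitz matrix is *monotone* if its first column satisfies $c_0\ge c_1\ge\dots\ge c_{N-1}\ge0$ and $c_0>0$. A monotone matrix is *buffered linear Toeplitz (BLT)* [7] if it is given in the form $c_r=\sum_i\alpha_i\lambda_i^{r-1}$ for $r\ge1$, with at most $N$ terms, $\alpha_i\ge0$ and $\lambda_i\in[0,1]$.

The square root of the prefix-sum matrix is a BLT, because $4^{-r}\binom{2r}{r}=\frac1N\sum_{i=1}^N\cos^{2r}(\pi i/N)$ for $r<N$. The banded square root [12] is monotone at every bandwidth. So is the banded inverse square root [13]: its first $p$ coefficients are those of the square root, and the rest follow a linear recurrence with non-negative weights. Numerically optimized Toeplitz strategies [15] are covered whenever their coefficients are non-negative and non-increasing.

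We write
$$\mu=\max_j\|\mathbf m_j\|/\sigma=\|\mathbf m_1\|/\sigma,\qquad K=2+\log N+\mu^2 .$$

## 3 Problem statement

Our goal is a deterministic upper bound on $\delta(\varepsilon)$ with any prescribed slack $\eta$. Let $Y=\mathrm dP/\mathrm dQ$ under $Q$, and let $U(y)=\mathbb E(y-Y)_+$. Then
$$H_\gamma(P\|Q)=1-\gamma+U(\gamma),\qquad H_\gamma(Q\|P)=\gamma\,U(1/\gamma).\tag{1}$$
We will recover $U$ from the Laplace transform $F(\theta)=\mathbb Ee^{-\theta Y}$, $\operatorname{Re}\theta>0$. By conjugation we may assume $\operatorname{Im}\theta\le0$.

The variable $Y$ is a sum of $b$ dependent lognormals. If we integrate the noise one coordinate at a time, the revealed coordinates shift the exponents of up to $p-1$ unfinished terms. A grid over these shifts has exponential size. With several epochs, unrevealed noise also affects terms that we have already passed.

## 4 Recombination accountant

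Fix a precision parameter $L\ge K$. Set $M=L$ for a general monotone matrix and $M=\sqrt{KL}$ for a BLT. We compute $F(\theta)$ to error $O(N^3e^{-L})$ in $e^{O(M)}$ operations. The proofs are in Appendix A.

**Causal form.** Reverse the order of the iterations and of the batches, and multiply every $c_r$ by $\sqrt k/\sigma$. From here on $c_r$ denotes the rescaled coefficient, with $c_r=0$ for $r\ge N$. For $z\in\mathbb R^N$, put $z_n=0$ when $n\le0$. With $z$ standard Gaussian,
$$Y(z)=\sum_{j=1}^ba_je^{X_j(z)},\qquad X_j=\sum_{n\le j}c_{j-n}\zeta_n,\qquad \zeta_n(z)=\frac1{\sqrt k}\sum_{i=0}^{k-1}z_{n+ib}.$$
We identify linear functionals with vectors. Thus $\|X_j\|\le\mu$, $a_j=e^{-\|X_j\|^2/2}/b$, and $\zeta_1,\dots,\zeta_b$ are orthonormal. The influence that crosses position $t$ is
$$w^t_j(z)=\sum_{n\le t}c_{t+j-n}\zeta_n(z),\qquad 1\le j\le b-t.$$

Choose an orthonormal basis $\mathbf e_1,\dots,\mathbf e_N$ that ends with $\zeta_1,\dots,\zeta_b$. At step $s$, write $z=z^-+z^+$, where $z^-$ is the projection on the first $s$ basis vectors, and let $t=\max\{0,s-N+b\}$. Then
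$$X_{t+j}(z^-)=w^t_j(z^-)\quad(1\le j\le b-t),\qquad X_j(z^+)=w^0_j(z^+)\quad(1\le j\le t).\tag{2}$$

**Imaginary shifts.** Each factor $\exp(-\theta a_je^x)$ has modulus at most one when $0\le\operatorname{Im}x\le\pi/2$. We move the exponents into the interior of this strip using only unrevealed noise.

**Lemma 4.1.** *There are explicit widths $\tau_j\in[\mu e^{-O(K)},1/4]$ and vectors $u^t\in\operatorname{span}(\zeta_{t+1},\dots,\zeta_b)$, $0\le t\le b$, such that*
$$\|u^t\|^2\le\frac{1+\log b}{4096},\qquad 0\le X_j(u^t)\le\frac14\quad(j\le b),\qquad X_{t+j}(u^t)\ge\tau_j\quad(j\le b-t).$$

**Separation.** Let $\mathcal H_t$ be the set of holomorphic functions bounded by one on $\{w\in\mathbb C^{b-t}:|\operatorname{Im}w_j|<\tau_j\text{ for all }j\}$. The next lemma is the core of the argument. Monotonicity makes the path $j\mapsto w^t_j$, measured in units of $\tau_j$, no rougher than a Brownian motion run for time $O(K)$. Holomorphic functions of such a path have short expansions.

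**Lemma 4.2.** *For each $t$, one can construct in $e^{O(M)}$ operations a set $\Xi_t\subset\mathbb R^N$, bounded functions $\phi^t_a$ on $\mathbb R^N$, and linear functionals $D^t_a$, with the following properties. Call $z$ $t$-typical if $\langle\xi,z\rangle<\|\xi\|^2$ for all $\xi\in\Xi_t$.*

1. *$\sum_{\xi\in\Xi_t}e^{-\|\xi\|^2/2}\le e^{-L}$.*
2. *For every $t$-typical $z$ and every $\Phi\in\mathcal H_t$,*
$$\Big|\Phi(w^t(z))-\sum_a\phi^t_a(z)\,D^t_a\Phi\Big|\le e^{-L}.$$
3. *The $\phi^t_a$ vanish at atypical points and can be evaluated in $e^{O(M)}$ operations. The $D^t_a\Phi$ are Taylor coefficients of $\Phi$ at explicit real points along explicit directions, indexed by a downward-closed set of monomials.*

**Test functions.** Define
$$g(z)=\exp\big(-\theta Y(z+\mathrm iu^0)-\mathrm i\langle u^0,z\rangle+\tfrac12\|u^0\|^2\big),\qquad \psi_s(z^-)=\mathbb E_{z^+}\,g(z^-+z^+).$$
At step $s$, put $u=u^0+u^t$ and
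$$\Phi_{z^-}(w)=\exp\Big(-\theta\sum_{j\le t}a_je^{X_j(z^-)+w_j+\mathrm iX_j(u)}\Big),$$
$$T_{s,a,a'}(z^-)=e^{-\mathrm i\langle u,z^-\rangle}\,\phi^t_a(z^-)\,D^0_{a'}\Phi_{z^-}.$$

**Lemma 4.3.** *We have $\psi_0=F(\theta)$. For each $s$ there are complex numbers $\beta_{a,a'}$ such that, for every $z^-$,*
$$\Big|\psi_s(z^-)-\sum_{a,a'}\beta_{a,a'}T_{s,a,a'}(z^-)\Big|\le8be^{-L}+2b\,\mathbf 1\{z^-\text{ is not }t\text{-typical}\}.$$

The algorithm never computes $\psi_s$ or $\beta_{a,a'}$. It only preserves the integrals of the test functions $T_{s,a,a'}$ and of the potential
$$V_s(z^-)=\sum_{t'=0}^b\sum_{\xi\in\Xi_{t'}}\exp\big(\langle\xi,z^-\rangle+\tfrac12\|\xi^+\|^2-\|\xi\|^2\big),$$
which controls the mass of atypical points. Here $\xi^+$ is the unrevealed component of $\xi$.

Let $\rho=\min\{1,\min_j\tau_j/\mu\}$. Let $\chi$ be the probability distribution on $(\rho/L)\mathbb Z\cap[-2\sqrt L,2\sqrt L]$ with weights proportional to $e^{-y^2/2}$.

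**Algorithm 1** (Recombination accountant).

1. Let $\nu_0$ be the point mass at $0$.
2. For $s=1,\dots,N$:
   - Let $\tilde\nu_s$ be the law of $z+y\mathbf e_s$ for $(z,y)\sim\nu_{s-1}\otimes\chi$.
   - Replace $\tilde\nu_s$ by a probability measure $\nu_s$ on at most $J+1$ of its atoms, preserving the integrals of $V_s$ and of the real and imaginary parts of all $T_{s,a,a'}$. Here $J$ is the number of these real functions.
3. Return $\int g\,\mathrm d\nu_N$.

The replacement is Carathéodory's construction. While more than $J+1$ atoms remain, find a nonzero change of weights that preserves the mass and the $J$ integrals, and follow it until one weight vanishes. Every $\nu_s$ is a probability measure, so the errors of successive steps only add.

**Lemma 4.4.** *Algorithm 1 returns $F(\theta)$ up to error $O(N^3e^{-L})$ in $e^{O(M)}$ operations.*

## 5 Privacy guarantees and runtime

Inverting the Laplace transform gives our main results. Their proofs are in Appendix B.

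**Theorem 5.1.** *Let $\mathbf C$ be monotone, and let $k,b\ge1$, $\sigma>0$, $\varepsilon\ge0$ and $\eta\in(0,1)$. A deterministic algorithm returns $\hat\delta$ with*
$$\delta(\varepsilon)\le\hat\delta\le\delta(\varepsilon)+\eta$$
*in $(2Ne^\varepsilon/\eta)^{O(1)}$ operations. The same holds for the "add" and "remove" directions separately.*

Let $\sigma^*(\varepsilon,\delta)$ be the smallest noise multiplier for which $\delta(\varepsilon)\le\delta$.

**Corollary 5.2.** *For monotone $\mathbf C$, $\varepsilon\ge0$ and $\delta,\eta\in(0,1/2]$, a deterministic algorithm finds $\hat\sigma$ with*
$$\sigma^*(\varepsilon,\delta)\le\hat\sigma\le(1+\eta)\,\sigma^*(\varepsilon,(1-\eta)\delta)$$
*in $(2Ne^\varepsilon/(\eta\delta))^{O(1)}$ operations.*

**Theorem 5.3.** *If $\mathbf C$ is a BLT, the guarantee of Theorem 5.1 can be obtained in*
$$(1+e^\varepsilon/\mu)\,\exp\Big(O\big(\sqrt{K\,(K+\varepsilon+\log(1/\eta))}\,\big)\Big)$$
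*operations. Moreover, $K=O(1+\varepsilon+\log N)$ whenever $\delta(\varepsilon)\le1/(2b)$.*

Suppose that $\delta(\varepsilon)\le1/(2b)$ and that $e^\varepsilon$ and $1/\mu$ are polynomial in $N$. The cost in Theorem 5.3 is then $N^{O(1)}\exp(O(\sqrt{\log N\log(1/\eta)}))$. With $\eta$ a fixed fraction of the target $\delta$, this grows more slowly than any power of $1/\delta$. The verification in [5] uses on the order of $1/\delta$ samples.

## 6 Conclusion

For monotone Toeplitz mechanisms, near-exact accounting under random allocation requires neither sampling nor time exponential in the bandwidth. This holds for both adjacency directions and any number of epochs.

**Limitations and future work.** These are complexity results in real arithmetic. The exponents in the proofs are large, and we provide no implementation, experiments or floating-point analysis. We do not claim a speedup over Monte Carlo at present-day parameter values. Outside the BLT class, the cost remains polynomial in $1/\delta$. The proof also uses monotonicity and Toeplitz structure, and does not cover arbitrary non-negative matrices.

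## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

Let $\hat c_r=\sum_{i<k}c_{r+ib}$ for $0\le r<b$. This sequence is non-increasing. Before time reversal, entry $1+r+ib$ of $\mathbf m_1/\sigma$ is $k^{-1/2}\sum_{i'\le i}c_{r+i'b}$. By monotonicity it lies between $k^{-3/2}(i+1)\hat c_r$ and $k^{-1/2}\hat c_r$. Every $\mathbf m_j$ contains a shifted copy of the first $N-b$ entries of $\mathbf m_1$. Summing squares gives
$$\|\hat c\|^2/3\le\mu^2\le\|\hat c\|^2,\qquad \min_j\|X_j\|^2\ge\mu^2/8\ \text{ if }k\ge2.\tag{3}$$

Define
$$\Lambda(j)=\max\Big\{1,\ \max_{1\le r\le b}\sqrt r\,\hat c_{r-1}\min(j/r,r/j)^{1/4}\Big\},$$
$$v_j=\frac1{64\sqrt j\,\Lambda(j)},\qquad \tau_j=v_j\sum_{r<j}c_r,\qquad u^t=\sum_{j=1}^{b-t}v_j\zeta_{t+j}.$$
The norm bound follows from $\Lambda\ge1$.

For $j\le j'$, the values $\Lambda(j)$ and $\Lambda(j')$ differ by a factor of at most $(j'/j)^{1/4}$. Hence $v$ is non-increasing. All coordinates of $u^t$ are non-negative, so $X_j(u^t)\ge0$ and
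$$X_{t+j}(u^t)\ge\sum_{r<j}c_rv_{j-r}\ge\tau_j.$$

For the upper bound, note that $X_{j'}(u^t)\le\sum_jv_j\,\hat c_{(j'-t-j)\bmod b}$. This cyclic convolution is bounded by two sums of the form
$$\sum_{r+j=n}\hat c_{r-1}v_j\le\frac1{64}\sum_{r+j=n}\min(r,j)^{-3/4}\max(r,j)^{-1/4}\le\frac18 .$$
The last step uses $\max(r,j)\ge n/2$ and $\sum_{j\le y}j^{-3/4}\le4y^{1/4}$. Thus $X_{j'}(u^t)\le1/4$, and in particular $\tau_j\le1/4$.

Finally, (3) gives $\Lambda\le1+2\mu$ and $\mu\le Nc_0$. Therefore $\tau_j\ge c_0v_b\ge\mu e^{-O(K)}$. ∎

We record three further consequences. With $\Lambda_m=\Lambda(2^m)$,
$$\sum_{2^m\le b}\Lambda_m^2=O(K),\qquad \frac12\le\frac{\tau_{j'}}{\tau_j}\le2\quad(j\le j'\le2j),\qquad 2^{m/2}c_{2^{m-2}}\le256\,\Lambda_m\tau_{2^m}\quad(m\ge2).\tag{4}$$
For the first, grouping $r$ dyadically gives $\Lambda_m^2\le1+O\big(\sum_{m'}2^{-|m-m'|/2}\,2^{m'}\hat c_{2^{m'}-1}^2\big)$, and $\sum_{m'}2^{m'}\hat c_{2^{m'}-1}^2\le2\|\hat c\|^2$. The other two follow from monotonicity of $c$ and from $v_{2j}\ge2^{-3/4}v_j$.

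### A.2 Proof of Lemma 4.2

For $t=b$ every $\Phi$ is constant, so take $\Xi_b=\emptyset$ and $\phi^b=1$. Now fix $t<b$ and write $w=w^t(z)$.

**Step 1: coordinates.** Each index $j\le7$ forms a singleton cell $I$, with $\tau_I=\tau_j$. For each *scale* $m$ with $8\le2^m\le b-t$, cut $[2^m,2^{m+1})$ into equal half-open cells $I$, and put $\tau_I=\tau_{2^m}$. Choose their number to be a power of two in $[4\Lambda_m^2,8\Lambda_m^2)$. Their length $d_m$ may be below one. By (4), there are $O(K)$ cells, and $\tau_j\ge\tau_I/2$ for every index $j\in I$.

We extend $w$ to real arguments and expand it on each cell. The level-0 coordinate is the value at the left endpoint, with basis function $1$. Singletons have no other coordinates. On the other cells, the higher levels are as follows.

- *General monotone matrices.* Interpolate $w$ linearly, and keep it constant after $b-t$. For each $l\ge1$ with $d=2^{-l}d_m\ge1$, and each odd multiple $j$ of $d$ in the cell, take the coordinate $w(j)-w(j-d)$ with basis function $\mathbf 1_{[j,j+d)}$. There are at most $2^l$ such coordinates per cell.
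- *BLT matrices.* For $\operatorname{Re}y>1$, put $c(y)=\sum_i\alpha_i\lambda_i^{y-1}$ and $w(y)=\sum_{n\le t}c(t+y-n)\zeta_n(z)$. On a cell with left endpoint $y_0$, the single level-$l$ coordinate is the coefficient of $((y-y_0)/d_m)^l$ in the Taylor series of $w$.

In both cases the expansion reproduces every $w_j$. At each point, the absolute values of the basis functions of one level sum to at most one.

Round every level-$l$ coordinate of cell $I$ to the nearest multiple of
$$\Delta_{I,l}=2^{-l/4}\tau_I/25.$$
We call the vector of integer multipliers the *pattern* of $z$. For $l\ge1$, let $\mathbf y_l(z)$ list all level-$l$ coordinates, each divided by its $\Delta_{I,l}$. Let $\mathbf y_0(z)$ list the increments of $w$ across the non-singleton cells, each divided by its $\Delta_{I,0}$. These vectors are linear in $z$.

**Step 2: norm bounds.** We show that, for all $l\ge0$ and all $z$,
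$$\|\mathbf y_l(z)\|_{3/2}=O(2^{-l/12}K^{1/6})\,\|z\|\qquad\text{(general case)},\tag{5}$$
$$\|\mathbf y_l(z)\|_1=O(2^{-3l/4}K^{1/2})\,\|z\|\qquad\text{(BLT)}.\tag{6}$$

Let $x_j$ be the Euclidean norm of the entries of $z$ in residue class $j$ modulo $b$. Then $|\zeta_n(z)|\le x_{n\bmod b}$ and $\|x\|=\|z\|$. Let $x^*$ be the decreasing rearrangement of $x$, and set
$$B_m=2^{-m/6}\Big(\sum_{n\le2^m}(x^*_n)^{3/2}\Big)^{2/3}.$$
The averages $G_n=\frac1n\sum_{j\le n}(x^*_j)^{3/2}$ are non-increasing, and $B_m^2=2^mG_{2^m}^{4/3}$. Hardy's inequality $\sum_nG_n^{4/3}\le4^{4/3}\|x\|^2$ therefore gives
$$\sum_mB_m^2=O(\|z\|^2).\tag{7}$$

*General case.* For $j<b-t$ we have $w_j-w_{j+1}=\sum_{r\ge j}(c_r-c_{r+1})\zeta_{t+j-r}(z)$. The differences $c_r-c_{r+1}$ are non-negative and sum to $c_{2^m}$ over $r\ge2^m$. Any $2^m$ consecutive indices have distinct residues. By Minkowski's inequality,
$$\|w'\|_{L^{3/2}[2^m,2^{m+1}]}\le c_{2^m}2^{m/6}B_m.$$
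Before normalization, the entries of $\mathbf y_l$ at scale $m$ are increments over non-overlapping intervals of length at most $2^{m-l}\Lambda_m^{-2}$. By Hölder's inequality and (4), their $3/2$-th absolute powers sum to at most
$$2^{-l/2}\Lambda_m^{-1}\big(2^{m/2}c_{2^m}B_m\big)^{3/2}=O\big(2^{-l/2}\Lambda_m^{1/2}(\tau_{2^m}B_m)^{3/2}\big).$$
Normalizing, and summing over $m$ with Hölder's inequality, (4) and (7), we get
$$\|\mathbf y_l\|_{3/2}^{3/2}=O(2^{-l/8})\sum_m\Lambda_m^{1/2}B_m^{3/2}=O(2^{-l/8}K^{1/4})\,\|z\|^{3/2}.$$
This is (5).

*BLT case.* We have $|c'(y)|\le|c'(\operatorname{Re}y)|$, and $|c'|=-c'$ is non-increasing on $(1,\infty)$. Any $2^m$ consecutive values $|\zeta_n(z)|$ sum to at most $2^{m/2}B_m$. Splitting the sum for $w'$ into such blocks gives, for $\operatorname{Re}y\ge2^{m-1}$,
$$|w'(y)|\le2^{m/2}B_m\sum_{n\ge0}|c'(2^{m-1}+n2^m)|\le4\cdot2^{-m/2}B_m\,c_{2^{m-2}}=O(2^{-m}\Lambda_m\tau_{2^m}B_m).$$
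In the middle step, each $|c'|$ is bounded by its average over the preceding interval of length $2^{m-2}$.

Apply Cauchy's estimate to $w'$ on discs of radius $2^{m-1}$, and use $d_m\le2^m/(4\Lambda_m^2)$. Each coordinate of level $l\ge1$ is then $O(2^{-l}\tau_{2^m}B_m/\Lambda_m)$. The increment across a cell is the sum of these coordinates. Hence $\|\mathbf y_l\|_1=O(2^{-3l/4})\sum_m\Lambda_mB_m$ for all $l\ge0$, and Cauchy–Schwarz gives (6).

**Step 3: typical points have few patterns.** Let $A$ be a large absolute constant and $n_l=AM2^{-l/8}$. We choose $\Xi_t$ so that every typical $z$ satisfies
$$\|z\|\le3\sqrt{NL},\qquad \sum_\iota\big\lfloor2|\mathbf y_{l,\iota}(z)|\big\rfloor\le n_l\quad\text{for all }l\ge0.\tag{8}$$
A closed half-space at distance $r>0$ from the origin has the form $\{\langle\xi,z\rangle\ge\|\xi\|^2\}$ with $\|\xi\|=r$. It therefore suffices to list the half-spaces to be excluded. First exclude the $2N$ half-spaces $\pm z_n\ge3\sqrt L$. They contribute at most $e^{-3L}$ to the sum in property 1.

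In dimension $D$, at most $2^n\binom{D+n}{n}$ integer vectors have $\ell_1$-norm at most $n$. If $D=O(K2^l)$ and $n\ge K2^{-l/8}/2$, this number is
$$\exp(O(n(l+1))),\tag{9}$$
with a constant independent of $A$.

*General case.* Put $n=\lfloor n_l\rfloor+1$. If (8) fails at level $l$, there is an integer vector $q$ with $\|q\|_1=n$ such that $\operatorname{sgn}(q_\iota)\,\mathbf y_{l,\iota}(z)\ge|q_\iota|/2$ for all $\iota$. Then $z$ lies in the half-space
$$\sum_\iota\operatorname{sgn}(q_\iota)|q_\iota|^{1/2}\,\mathbf y_{l,\iota}(z)\ge S/2,\qquad S=\sum_\iota|q_\iota|^{3/2}\ge n.$$
Exclude this half-space for every $q$ with $\|q\|_1=n$, ignoring empty ones.

By (5) and Hölder's inequality, the linear functional on the left has norm $O(S^{1/3}2^{-l/12}K^{1/6})$. The squared distance of the half-space from the origin is thus
$$\Omega\big(n^{4/3}K^{-1/3}2^{l/6}\big)=\Omega\big(A^{1/3}n2^{l/8}\big).$$
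For large $A$, (9) shows that level $l$ contributes at most $e^{-n2^{l/8}}\le e^{-AL}$ to property 1. There are at most $1+\log_2b$ levels, and each uses $e^{O(L)}$ half-spaces.

*BLT case.* By (6) and the bound on $\|z\|$, we have $\|\mathbf y_l\|_1<1/2$ beyond the first $O(\log(NL))$ levels. On each earlier level, exclude the set $\{\|\mathbf y_l\|_1\ge n_l/2\}$. It is a union of $2^{O(K)}$ half-spaces, each at distance $\Omega(A\sqrt L)$ by (6). For large $A$, property 1 holds again.

*Counting.* The integer nearest to $y$ has absolute value at most $\lfloor2|y|\rfloor$. By (8) and (9), the levels $l\ge1$ together admit $\exp(O(\sum_ln_l(l+1)))=e^{O(M)}$ patterns. Levels with $n_l<1$ round to zero.

At level 0, each of the first eight multipliers has $e^{O(K)}\sqrt L$ possible values, since $|w_j|\le Nc_0\|z\|$ and $\tau_j\ge c_0v_b$. For consecutive non-singleton cells $I,I'$, the ratio $\Delta_{I,0}/\Delta_{I',0}$ lies in $[1/2,2]$. Their level-0 multipliers therefore satisfy
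$$\big|q_{I'}-\lfloor q_I\Delta_{I,0}/\Delta_{I',0}\rfloor\big|\le\lfloor2|\mathbf y_{0,I}|\rfloor+4.$$
So the remaining level-0 multipliers are encoded by an integer vector of dimension $O(K)$ and $\ell_1$-norm $O(M)$. Altogether, the typical patterns lie in an explicitly enumerable set of size $e^{O(M)}$.

**Step 4: sparse Taylor expansion.** Fix a typical $z$. Let $\hat w$ be the real vector obtained from its rounded coordinates. Write $w=\hat w+\sum_{I,l}r_{I,l}$, where $r_{I,l}$ collects the rounding residuals of cell $I$ at level $l$. Then $r_{I,l}$ is supported on $I$, and $\|r_{I,l}\|_\infty\le\Delta_{I,l}/2$.

Put $R_l=2^{1+l/8}$. Since $\sum_{l\ge0}2^{-l/8}<12.1$, we have $\sum_lR_l\Delta_{I,l}/2<\tau_I/2$. Hence
$$\omega\mapsto\Phi\Big(\hat w+\sum_{I,l}\omega_{I,l}\,r_{I,l}\Big)$$
is holomorphic and bounded by one on the polydisc $|\omega_{I,l}|\le R_l$.

Give the monomial $\prod\omega_{I,l}^{\,j_{I,l}}$ the weight $\prod R_l^{\,j_{I,l}}$. By Cauchy's estimate, its coefficient has modulus at most the reciprocal of its weight. Discarding all monomials of weight above $W$ changes the value at $\omega=(1,1,\dots)$ by at most
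$$W^{-1/2}\prod_{I,l}\big(1-R_l^{-1/2}\big)^{-1}=W^{-1/2}e^{O(K)}.$$
This is at most $e^{-L}$ for some $W=e^{O(L)}$. For a BLT, apply the argument to finitely many levels and pass to the limit. Only levels with $R_l\le W$ are retained.

The retained terms form a Taylor polynomial of $\Phi$ at $\hat w$ in the individual residual coordinates, where each level-$l$ coordinate has weight $R_l$. Its set of monomials is downward closed. For any $\kappa>0$, the size of this set is at most
$$W^\kappa\prod_{\text{coordinates}}\big(1-R_l^{-\kappa}\big)^{-1}.$$

- In the general case, take $\kappa=9$. Since $\sum_l2^lR_l^{-9}<\infty$, the bound is $e^{O(L)}$.
- For a BLT, take $\kappa=\sqrt{K/L}$. Comparison with an integral gives $\sum_l-\log(1-R_l^{-\kappa})=O(1/\kappa)$. The bound is $e^{O(\kappa L+K/\kappa)}=e^{O(M)}$.

Let $a$ range over pairs consisting of a pattern and a retained monomial. Let $D^t_a\Phi$ be the corresponding Taylor coefficient. Let $\phi^t_a(z)$ be that monomial in the residuals if $z$ is typical and has that pattern, and zero otherwise. Properties 2 and 3 follow. ∎

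### A.3 Proof of Lemma 4.3

Let $f$ be entire and bounded on $\{z+\mathrm i\lambda u:z\text{ real},\ 0\le\lambda\le1\}$. Cauchy's theorem in the direction of $u$ gives, for standard Gaussian $z$,
$$\mathbb Ef(z)=\mathbb E\big[f(z+\mathrm iu)\,e^{-\mathrm i\langle u,z\rangle+\|u\|^2/2}\big].$$
By Lemma 4.1 this applies to $f=e^{-\theta Y}$ and $u^0$, so $\psi_0=F(\theta)$.

The vector $u^t$ lies in the unrevealed subspace, so we can apply the identity again to $z^+$. With $u=u^0+u^t$, equation (2) gives
$$\psi_s(z^-)=e^{\|u\|^2/2}\,\mathbb E_{z^+}\Big[e^{-\mathrm i\langle u,z^-+z^+\rangle}\,\Phi_{z^-}\big(w^0(z^+)\big)\,\Psi_{z^+}\big(w^t(z^-)\big)\Big],\tag{10}$$
where
$$\Psi_{z^+}(w)=\exp\Big(-\theta\sum_{j=1}^{b-t}a_{t+j}\,e^{X_{t+j}(z^+)+w_j+\mathrm iX_{t+j}(u)}\Big).$$

Lemma 4.1 gives $e^{\|u\|^2/2}\le2b$. It also places both $X_j(u)$ and $X_{t+j}(u)$ in $[\tau_j,1/2]$. When $|\operatorname{Im}w_j|<\tau_j$, all exponents therefore have imaginary part in $[0,3/4]$. Hence $\Phi_{z^-}\in\mathcal H_0$ and $\Psi_{z^+}\in\mathcal H_t$.

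If $z^-$ is not $t$-typical, the test functions vanish and $|\psi_s|\le2b$. Suppose it is $t$-typical. The variable $\langle\xi,z^+\rangle$ has variance at most $\|\xi\|^2$, so $z^+$ is $0$-typical except with probability $e^{-L}$. When it is, Lemma 4.2 approximates the product of $\Phi_{z^-}$ and $\Psi_{z^+}$ in (10) within $3e^{-L}$. The claim follows with
$$\beta_{a,a'}=e^{\|u\|^2/2}\,\mathbb E_{z^+}\big[e^{-\mathrm i\langle u,z^+\rangle}\,\phi^0_{a'}(z^+)\,D^t_a\Psi_{z^+}\big].$$
These numbers are finite by Cauchy's estimate and do not depend on $z^-$. ∎

### A.4 Proof of Lemma 4.4

**Branching error.** We use Theorem 5.1 of [19]. Suppose $f$ is holomorphic on $|\operatorname{Im}y|<\rho$, decays uniformly there, and has $L^1$-norm at most $S$ on every horizontal line. Then the trapezoidal rule with step $h$ has error at most $2S/(e^{2\pi\rho/h}-1)$.

Since $\mu\rho\le\tau_j\le X_j(u^0)$, the function $y\mapsto\psi_s(z+y\mathbf e_s)$ is holomorphic on this strip. It is bounded there by $e^{\|u^0\|+\|u^0\|^2/2}\le2b$. Apply the theorem with $h=\rho/L$ to its product with the normal density, and to the density alone. Truncation at $2\sqrt L$ removes mass $O(e^{-L})$. Hence
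$$\Big|\int\psi_s\,\mathrm d\tilde\nu_s-\int\psi_{s-1}\,\mathrm d\nu_{s-1}\Big|=O(be^{-L}).$$

**Recombination error.** The distribution on $h\mathbb Z$ with weights proportional to $e^{-y^2/2}$ satisfies $\mathbb Ee^{\lambda y}\le e^{\lambda^2/2}$ [4]. Symmetric truncation only decreases $\mathbb E\cosh(\lambda y)$, so $\chi$ satisfies the same bound. Consequently,
$$\int V_s\,\mathrm d\nu_s=\int V_s\,\mathrm d\tilde\nu_s\le\int V_{s-1}\,\mathrm d\nu_{s-1}\le V_0\le(b+1)e^{-L}.$$
Every atypical point has $V_s\ge1$, so this bounds the atypical mass under both $\nu_s$ and $\tilde\nu_s$. The two measures agree on the test functions, and Lemma 4.3 gives
$$\Big|\int\psi_s\,\mathrm d\nu_s-\int\psi_s\,\mathrm d\tilde\nu_s\Big|=O(b^2e^{-L}).$$
Summing over $s$, with $\psi_0=F(\theta)$ and $\psi_N=g$, proves the error bound.

**Runtime.** There are $e^{O(M)}$ test functions, and $\chi$ has $O(L^{3/2}/\rho)=e^{O(M)}$ atoms. Every measure thus has $e^{O(M)}$ atoms. The function $\Phi_{z^-}$ is the exponential of a sum of exponentials of affine forms. Power series arithmetic, truncated to the downward-closed monomial set, computes all $D^0_{a'}\Phi_{z^-}$ in $e^{O(M)}$ operations. Recombination is repeated Gaussian elimination on systems of size $e^{O(M)}$. ∎

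## B Proofs for Section 5

**Proof of Theorem 5.1.** Put $\gamma=e^\varepsilon$ and $\kappa=\log(32N\gamma/\eta)$.

*Reduction to $\mu^2=O(\kappa)$.* Call an index $j$ heavy if $\|X_j\|^2\ge32\kappa$. For such $j$, we have $X_j\le\|X_j\|^2/4$ except with probability $e^{-\kappa}$, and then $a_je^{X_j}\le e^{-\kappa}/b$. Deleting all heavy terms from $Y$ therefore changes $U(y)$ by at most $(yb+1)e^{-\kappa}$. It changes each right-hand side in (1) by at most $\eta/8$.

- If all indices are heavy, replace $Y$ by zero, so that $U(y)=y$.
- Otherwise, if $k\ge2$, then $\mu^2=O(\kappa)$ by (3), and we delete nothing.
- Otherwise $k=1$, and the light indices correspond to the last $b'$ columns of $\mathbf C$ for some $b'$. Their sum is $b'/b$ times the likelihood ratio of a $b'\times b'$ monotone matrix with $\mu^2\le32\kappa$. Replace $Y$ by this sum.

*Inversion.* We use the Fourier-series method [2]. The Laplace transform of $U$ is $F(\theta)/\theta^2$. For $y\in\{\gamma,1/\gamma\}$, put $\theta_n=(\kappa+2\pi\mathrm in)/y$. The function $x\mapsto e^{-\kappa x/y}U(x)$ is continuous, vanishes for $x\le0$ and decays exponentially, and its Fourier transform decays quadratically. Poisson summation gives
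$$\frac1y\sum_{j\ge1}e^{-\kappa(j-1)}U(jy)=e^\kappa\sum_{n\in\mathbb Z}\frac{F(\theta_n)}{(\kappa+2\pi\mathrm in)^2}.\tag{11}$$

Since $U(x)\le x$, the terms $j\ge2$ contribute at most $5e^{-\kappa}$. Since $|F|\le1$, the terms $|n|>e^{2\kappa}$ contribute at most $e^{-\kappa}$. By Lemma 4.4 with $L=O(K+\kappa)$, we compute each remaining $F(\theta_n)$ within $e^{-2\kappa}$. This adds error at most $2e^{-\kappa}$.

We thus know $U(y)/y$ within $8e^{-\kappa}\le\eta/(4\gamma)$. Including the deletion error, we know both divergences in (1) within $\eta/2$. Adding $\eta/2$ to each estimate gives the required upper bounds. After the reduction $K=O(\kappa)$, so the total cost is $e^{O(\kappa)}$. ∎

**Proof of Corollary 5.2.** Run Theorem 5.1 with error $\eta\delta$, and accept $\sigma$ if $\hat\delta\le\delta$. Privacy improves with $\sigma$ by post-processing. An accepted value is therefore at least $\sigma^*(\varepsilon,\delta)$, and a rejected value is at most $\sigma^*(\varepsilon,(1-\eta)\delta)$.

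The value $\sigma=\|\mathbf m_1\|/\delta$ is accepted, because the total variation between $P$ and $Q$ is at most $\mu/\sqrt{2\pi}\le\delta/2$. Halve $\sigma$ until it is rejected. This happens at the latest when all indices are heavy, which takes logarithmically many halvings because $\|\mathbf m_j\|\ge N^{-3/2}\|\mathbf m_1\|$. Then bisect between a rejected and an accepted value until their ratio is at most $1+\eta$, and return the accepted one. ∎

**Proof of Theorem 5.3.** Use (11) without deleting any terms, with $L=O(K+\kappa)$. Each evaluation of $F$ now costs $e^{O(\sqrt{KL})}$, so it remains to reduce the number of frequencies.

For $\operatorname{Im}\theta\le0$, the argument of $\theta e^{\mathrm iX_1(u^0)}$ lies in $[-\pi/2+\tau_1,1/4]$. From $F(\theta)=\mathbb Eg(z)$ we obtain
$$|F(\theta)|\le2b\,\mathbb E\exp\big(-|\theta|\,a_1e^{X_1}\tau_1/2\big).$$
By conjugation the same bound holds for $\operatorname{Im}\theta>0$. Except with probability $e^{-L}$, we have $X_1\ge-\mu\sqrt{2L}$. Hence $|F(\theta)|\le4be^{-L}$ whenever
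$$|\theta|\ge2bL\,e^{\mu^2/2+\mu\sqrt{2L}}/\tau_1.$$
By Lemma 4.1 this threshold is at most $e^{O(\sqrt{KL})}/\mu$.

Choose $L$ so that also $4be^{-L}\le e^{-2\kappa}$. Zero is then a sufficiently accurate value of $F$ beyond the threshold. Since $|\theta_n|\ge2\pi|n|e^{-\varepsilon}$, only $1+e^{\varepsilon+O(\sqrt{KL})}/\mu$ evaluations remain. This proves the runtime bound.

For the last claim, assume $\mu\ge1$ and consider the event $\{x:\langle\mathbf m_1,x\rangle\ge\sigma\|\mathbf m_1\|(\mu-1)\}$. It has probability at least $0.8/b$ under $P$ and at most $e^{-(\mu-1)^2/2}$ under $Q$. If $\delta(\varepsilon)\le1/(2b)$, it follows that $e^{\varepsilon-(\mu-1)^2/2}\ge0.3/b$. Thus $\mu^2=O(1+\varepsilon+\log b)$. ∎
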